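# Online Learning in Games with Endogenous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning with delayed rewards usually take the delays as given. In routing, the delay is the travel time: it is part of the cost, and the players create it themselves. We study this loop in Vickrey's fluid queueing model, with any number of commodities and any topology. The unit cost of a route is its travel time plus a charge that is monotone and Lipschitz in the joint flow. Players see only the volume and the charges that have arrived on each of their own routes, without time stamps, and they may keep traffic waiting at its origin. We give a policy whose tuning does not depend on the network. If all players follow it and the demand can be routed strictly below capacity, then delays stay bounded, waiting at the origins vanishes, and the flows converge to a Wardrop equilibrium. The equilibrium gap decays polynomially, with a small exponent. The same policy has no regret against arbitrary bounded charges and sufficiently slowly growing delays.

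## 1. Introduction

A router learns how good a path was when its packets reach the other end. If it overloads the path, the resulting queue raises its cost and also postpones the news. Meanwhile the router keeps sending, which postpones the news further. Mistakes thus create delays, and delays prolong mistakes.

**Context.** Héliou, Mertikopoulos and Zhou (2020) gave a payoff-based policy that has no regret and converges to Nash equilibrium in strictly monotone games. They require time-stamped rewards and delays $d_t=o(t^\alpha)$, for an exponent $\alpha<1$ that enters the tuning. They name traffic allocation as an application and leave rewards without time stamps open.

In traffic allocation, such a hypothesis is circular. Any persistent overload makes delays grow linearly, so sublinear delays already presuppose that the players have learned to respect the capacities. We therefore ask: *can no-regret learners keep their own feedback delays bounded and reach equilibrium, with no assumption on those delays?*

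**Our contributions.** We answer this for fluid networks with first-in, first-out (FIFO) queues. Our policy is called *credit-based routing with endogenously delayed observations* (CREDO). A player keeps a credit for each route, subtracts the traffic that has not yet arrived, and sends in proportion to what remains. No travel time is ever measured.

Our main result, Theorem 2, covers every multi-commodity network with strictly feasible demand and monotone Lipschitz charges. The charges need not be strictly monotone or admit a potential. If all players use CREDO, bounded delays are a conclusion, and the actual flows converge to a single equilibrium flow. Theorem 1 shows that the same policy has no regret under slowly growing delays. To our knowledge, this is the first global convergence theorem for a no-regret routing policy in multi-commodity Vickrey networks.

The results have limits. The model is deterministic and fluid, feedback is separated by route, and players take queue lengths as given. In particular, our theorems do not contain the one-point bandit results of Héliou et al. The policy holds traffic at the origin during a transient, and the rates available in the convergence regime are slow.

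**Related work.** Learning in games under externally given delays is also studied by Zhou et al. (2017), Bistritz et al. (2022) and Esposito et al. (2026). Cesa-Bianchi et al. (2022) treat anonymous feedback with bounded delay. In Schlisselberg et al. (2025) the delay is the payoff, but no queue carries over between rounds. Blum et al. (2010) and Fischer and Vöcking (2009) study adaptive routing with static latency functions. Gaitonde and Tardos (2023) prove stability of no-regret queues that compete for servers with enough spare capacity.

In the model of Vickrey (1969), equilibria with perfect foresight reach a steady state when there is one commodity (Cominetti et al., 2022; Olver et al., 2021). Routing on current shortest paths need not do so (Graf et al., 2020), although Senge (2026) reports bounded queues for it below capacity with a single sink.

Several of our tools come from elsewhere. The entropy identity for FIFO queues is an adaptation of Bramson (1996); see also Bramson et al. (2014). Credits are congestion windows. Their stationary allocation was identified by Mo and Walrand (2000) and Massoulié and Roberts (2002), and is a form of the mechanism of Kelly et al. (1998). Our update resembles FAST TCP (Wei et al., 2006) and the reinforcement rule of Erev and Roth (1998). Relative entropy between bids is used by Zhang (2011), entropic penalties by Coucheney et al. (2015), and vanishing regularization by Tatarenko and Kamgarpour (2020).

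## 2. The model

### 2.1. The general framework

Time is continuous, and $|x|$ denotes the sum of the coordinates of $x$. A focal player has a finite set $\mathcal P$ of routes and receives traffic at rate $\rho>0$. At each time $t\ge0$:

- She chooses departure rates $x_p(t)\ge0$ with $|x(t)|\le2\rho$. Her backlog at the origin, $B(t)=\rho t-\int_0^t|x|$, must stay nonnegative.
- Traffic leaving on route $p$ incurs a delay $d_p(t)\ge0$ and a charge $g_p(t)\in\mathbb R$. Its unit cost is $d_p(t)+g_p(t)$.
- For each route, she observes only the outstanding volume and the total charge reported so far:

$$M_p(t)=\int_0^t x_p(s)\mathbf 1_{\{s+d_p(s)>t\}}\,ds,\qquad C_p(t)=\int_0^t x_p(s)g_p(s)\mathbf 1_{\{s+d_p(s)\le t\}}\,ds .$$

In the *unilateral* setting, $d_p$ and $g_p$ are arbitrary measurable functions, which may depend on her play.

### 2.2. Multi-agent considerations

In the *game* setting there are finitely many players $i$, with demands $\rho^i$ and route sets $\mathcal P^i$. We let $\mathcal P$ be the disjoint union of these sets. A route is a nonempty sequence of distinct edges from a finite set $\mathcal E$. Edge $e$ has capacity $\nu_e>0$ and transit time $\tau_e>0$.

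Let $f^+_{p,e}$ and $f^-_{p,e}$ be the rates at which traffic of route $p$ enters and leaves $e$. The inflow to the first edge of $p$ is $x_p$, and each outflow feeds the next edge. The outflow of the last edge is denoted by $z_p$, so $\dot M_p=x_p-z_p$.

The network starts empty. With $f_e^+=\sum_{p\ni e}f^+_{p,e}$, the waiting time $w_e$ satisfies

$$\dot w_e=f_e^+/\nu_e-1\ \text{ if }w_e>0,\qquad \dot w_e=(f_e^+/\nu_e-1)_+\ \text{ if }w_e=0. \tag{1}$$

Traffic that enters $e$ at time $t$ leaves at time $\phi_e(t)=t+w_e(t)+\tau_e$, in FIFO order:

$$\int_0^{\phi_e(t)}f^-_{p,e}=\int_0^tf^+_{p,e}. \tag{2}$$

This is the standard fluid queueing model (Cominetti et al., 2015). The map $\phi_e$ is nondecreasing, the total outflow of $e$ is at most $\nu_e$, and the volume on $e$ is at least $\nu_ew_e$. All flow rates are therefore bounded.

The delay of route $p=(e_1,\dots,e_m)$ is $d_p(t)=\phi_{e_m}\circ\dots\circ\phi_{e_1}(t)-t$. Its charge is $g_p(x(t))$, for a map $g$ unknown to the players. We write

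$$\lambda_e(x)=\sum_{p\ni e}x_p,\qquad \tau_p=\sum_{e\in p}\tau_e,\qquad \ell_p(w)=\tau_p+\sum_{e\in p}w_e .$$

**Assumption 1.** On $\{x\ge0:|x^i|\le2\rho^i\text{ for all }i\}$, the map $g$ is Lipschitz and monotone: $\langle g(x)-g(x'),x-x'\rangle\ge0$.

**Assumption 2.** Some $x\ge0$ has $|x^i|=\rho^i$ for all $i$ and $\lambda_e(x)<\nu_e$ for all $e$.

Assumption 1 is the weak, unweighted form of the condition of Rosen (1965). It includes pure routing, where $g=0$.

Assumption 2 is nearly necessary. If the volume in the system is $o(t)$ along some sequence of times, then the time-averaged flows have a limit point that meets the demand with $\lambda_e\le\nu_e$.

### 2.3. Regret and equilibrium

A player's regret includes the time her traffic spends at the origin:

$$\operatorname{Reg}(T)=\int_0^T\Big[B+\sum_px_p(d_p+g_p)\Big]dt-\rho\min_q\int_0^T(d_q+g_q)\,dt .$$

A *Wardrop equilibrium* is a pair $(x,w)\ge0$ such that:

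1. $|x^i|=\rho^i$ for all $i$;
2. $\lambda_e(x)\le\nu_e$ for all $e$, with equality if $w_e>0$;
3. every $p\in\mathcal P^i$ with $x_p>0$ minimizes $\ell_p(w)+g_p(x)$ over $\mathcal P^i$.

For $g=0$, these are the steady states of Nesterov and de Palma (2003). By linear programming duality, equilibrium flows are the solutions of the variational inequality for $\tau+g$ on the polytope of feasible flows. A continuous monotone variational inequality on a nonempty compact convex set has a nonempty compact convex solution set (Facchinei and Pang, 2003).

We measure distance from equilibrium by the costs actually experienced:

$$\operatorname{Gap}(t)=\sum_i\sum_{p\in\mathcal P^i}x_p\Big[d_p+g_p-\min_{q\in\mathcal P^i}(d_q+g_q)\Big].$$

**Example 2.1 (Gradient play fails).** Take one player with demand $2$, no charges, and two one-edge routes with $(\nu,\tau)=(1,1)$ and $(3,2)$. The unique equilibrium has $x_1=w_1=1$. Put $\xi=x_1-1$ and $u=w_1-1$.

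Grant the player instantaneous knowledge of the costs, and let her run projected gradient descent with a step size $\gamma\propto(1+t)^{-c}$, $c\in[0,1]$. Near equilibrium, $\dot u=\xi$ and $\dot\xi=-\gamma u$. The equilibrium is therefore never reached in finite time, and $u^2+\xi^2/\gamma$ is nondecreasing nearby. Convergence would force $|\xi|\ge\text{const}\cdot\sqrt\gamma$ eventually, which makes $u$ unbounded. Hence play from the empty network does not converge to equilibrium.

## 3. The CREDO algorithm

We describe the policy for a focal player. It uses a time scale $\theta$, an exploration floor $\delta$, a penalty $\kappa$ and a step size $\gamma$.

### 3.1. Delays

The player holds a credit $W_p$ for each route. Outstanding traffic ties up credit, leaving a *pool* $n_p=W_p-M_p$, which may be negative. She caps her total departure rate at

$$\bar\rho(t)=\rho+B(t)/(1+t)$$

and plays

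$$x_p=\max\{\delta,\,n_p/\sigma\},\quad\text{where }\sigma\text{ is the least number}\ \ge\theta\text{ for which }|x|\le\bar\rho. \tag{3}$$

When a route slows down, its pool shrinks because its feedback fails to arrive. The player thus reacts to a queue before the traffic caught in it reports back.

### 3.2. Payoff-based credit updates

Credit is earned by sending, pays the reported charges, and decays:

$$dW_p=\gamma\big[(2\theta-\kappa\log x_p)x_p-W_p\big]dt-\gamma\,dC_p. \tag{4}$$

To see what this selects, consider a stationary state with $x_p>\delta$. Little's law gives $M_p=x_pd_p$, so (3) gives $W_p=(\sigma+d_p)x_p$. Stationarity in (4) then gives

$$d_p+g_p+\kappa\log x_p=2\theta-\sigma .$$

The right side does not depend on the route. As $\kappa\to0$, all used routes therefore have the same cost.

### 3.3. Learning with endogenous delays

CREDO consists of (3) and (4), started from $W(0)=0$, with

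$$\theta=\theta_0(1+t)^{a},\quad \delta=\delta_0(1+t)^{-a},\quad \kappa=\kappa_0(1+t)^{-b},\quad \gamma=\gamma_0(1+t)^{-c}.$$

The four positive constants may differ across players. The only restriction on them is $\delta_0\le\rho/(2\,\#\mathcal P)$, which involves the player's own data.

Since $-B/(1+t)\le\dot B\le\rho$, we always have $B\ge0$, $\bar\rho\in[\rho,2\rho]$ and $d\bar\rho/dt=O(1/t)$.

## 4. Analysis and guarantees

### 4.1. Statement and discussion of main results

We start with the unilateral setting. The notation $\tilde O$ hides logarithmic factors.

**Theorem 1.** *Let $0<b\le a$ and $2a\le c<1-a$. Suppose that the charges are bounded and that $d_p(t)=O((1+t)^\alpha)$ with $0\le\alpha<a/2$. Then every trajectory of CREDO satisfies*

$$\operatorname{Reg}(T)\le\tilde O\big(T^{1-b}+T^{1-a+2\alpha}+T^{a+c}\big)=o(T).$$

In the game setting, no hypothesis on the delays is needed. Let $x^\star$ be the unique equilibrium flow that minimizes

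$$\Omega(x)=\sum_i\kappa_0^i\sum_{p\in\mathcal P^i}(x_p\log x_p-x_p).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that all players run CREDO with common exponents satisfying*

$$0<b<a,\qquad 31a<c<1-10a. \tag{5}$$

*Then:*

1. *All delays are bounded, and $B^i(t)=O(1/t)$ for all $i$.*
2. *The flow $x(t)$ converges to $x^\star$, and $(x^\star,w)$ is a Wardrop equilibrium for every limit point $w$ of $w(t)$.*
3. $\operatorname{Gap}(t)=\tilde O(t^{-b})$.

The hidden constants depend on the instance, but the tuning does not. For example, $(a,b,c)=(1/42,1/43,3/4)$ satisfies both theorems and gives regret $\tilde O(T^{42/43})$ under bounded delays. The choice $(1/4,1/4,1/2)$ gives regret $\tilde O(T^{3/4})$, but Theorem 2 does not cover it. We have not optimized (5).

### 4.2. Analysis and sketch of proof

From now on, $\theta_p,\delta_p,\kappa_p,\gamma_p,\sigma_p$ are the values used by the owner of route $p$. In estimates, unindexed $\theta,\kappa,\gamma$ stand for $t^a,t^{-b},t^{-c}$.

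**Regret analysis.** When delays are much smaller than $\theta$, the policy is close to exponential weights with learning rate $\gamma/(2\theta)$. The integral of $M_p$ plays the role of the unobserved travel times (Appendix C).

**Delay analysis.** In the game, rule (3) only guarantees delays of order $\theta$, which is unbounded. FIFO queues also reshape the flows that cross them. We control both effects with an entropy that the network dissipates. Let

$$K_t=\{r:\ r_p\ge\delta_p(t),\ \ |r^i|\le\bar\rho^i(t),\ \ \lambda_e(r)\le\nu_e\ \text{ for all }p,i,e\}.$$

**Proposition 1.** *Under the hypotheses of Theorem 2, as $t\to\infty$,*

$$\operatorname{dist}(x,K_t)=O(\theta^{-7}),\qquad \int_t^{t+1}|\dot w_e|=O(\theta^{-7}),$$

$$M_p/x_p=\ell_p(w)+O(\theta^{-6}),\qquad \sum_e(\nu_e-\lambda_e(x))w_e=O(\theta^{-6}).$$

In effect, the network runs a Kelly mechanism with the credits as bids and the waiting times as prices (Appendix B).

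**Game-theoretic analysis.** Proposition 1 makes $W_p/x_p$ an approximately monotone response to the flow. A second entropy, defined on the credits, then contracts and gives the following.

**Proposition 2.** *Under the hypotheses of Theorem 2,*

$$W_p/x_p=2\theta_p-g_p(x)-\kappa_p\log x_p+O(1/\theta).$$

Together, the two propositions are approximate equilibrium conditions. Strict feasibility then bounds the prices, which are the queueing delays (Appendix D).

## 5. Concluding remarks

In fluid networks with strictly feasible demand and monotone charges, learners can control the delays they create. Per-route totals of arrivals and charges suffice. We do not know whether a similarly simple policy works without waiting at the origin, or whether convergence persists for the tuning with $\tilde O(T^{3/4})$ regret. Discrete packets with random service times would also require a new analysis.

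## Appendix A. Auxiliary results

We write $A\lesssim A'$ if $A\le CA'$ for all large times, with $C$ independent of time. Differential statements hold almost everywhere. Throughout, $0<b\le a$ and $2a\le c<1-a$, which (5) implies.

Let $D(u,v)=u\log(u/v)-u+v$. We use the elementary bounds

$$(\sqrt u-\sqrt v)^2\le D(u,v)\le\frac{(u-v)^2}{v},\qquad \tfrac12\min\{u,v\}\log^2\frac uv\le D(u,v)\le(u-v)\log\frac uv, \tag{A.1}$$

and $(u-v)\log(u/v)\ge(u-v)^2/\max\{u,v\}$.

Since $\gamma t\to\infty$, comparison with a large multiple of $t^{-k}$ gives, for $k\ge0$,

$$\dot u\le\gamma_p\big(-u+O(t^{-k})\big)\quad\Longrightarrow\quad u\lesssim t^{-k}. \tag{A.2}$$

**Lemma A.1.** *For a single player, rule (3) has the following properties.*

1. *We have $n_p\le\sigma x_p$, with equality if $x_p>\delta$. If $\sigma>\theta$, then $|x|=\bar\rho$ and $\sigma\lesssim\max_pn_p$.*
2. *The vector $x$ is a Lipschitz function of $(n/\theta,\delta,\bar\rho)$.*
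3. *If $r\ge\delta$ and $|r|\le\bar\rho$, then*

$$\sum_p\Big(\frac{n_p}{x_p}-\theta\Big)(r_p-x_p)\le0,\qquad \sum_p\Big[n_p\log\frac{x_p}{r_p}-\theta(x_p-r_p)\Big]\ge\theta\sum_pD(x_p,r_p).$$

*Proof.* Part 1 follows from the minimality of $\sigma$. Indeed, if $|x|=\bar\rho$, then the largest coordinate of $x$ is at least $\rho/\#\mathcal P>\delta$.

For part 2, write $x=\max\{\delta,sy\}$ with $y=n/\theta$ and $s=\theta/\sigma\le1$. Take a second input, marked by primes, with $s\le s'$. Set $x''=\max\{\delta',sy'\}$. Then $\|x-x''\|_1\le\|y-y'\|_1+\#\mathcal P\,|\delta-\delta'|$ and $x''\le x'$. If $s=s'$, then $x''=x'$. Otherwise $|x|=\bar\rho$, and

$$\|x'-x''\|_1=|x'|-|x''|\le\bar\rho'-\bar\rho+\|x-x''\|_1 .$$

For part 3, note that $n_p<\sigma x_p$ implies $x_p=\delta\le r_p$. Hence the first sum is at most $(\sigma-\theta)(|r|-|x|)\le0$. Likewise, the second sum is at least $\sigma\sum_pD(x_p,r_p)+(\sigma-\theta)(|x|-|r|)$. ∎

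Part 2 also shows that the game dynamics are well posed. On an interval of length $\min_e\tau_e$, all edge outflows are determined by the past. The players' equations are then ordinary differential equations that are Lipschitz in the state and have bounded measurable inputs.

**Lemma A.2.** *There is $\eta_0>0$ such that the following holds for large $t$ and $\eta\le\eta_0$. If $r_p\ge(1-\eta)\delta_p(t)$, $|r^i|\le\bar\rho^i(t)+\eta$ and $\lambda_e(r)\le\nu_e+\eta$, then some $r'\in K_t$ has $r_p'=r_p(1+O(\eta))$. This applies to $r\in K_s$ with $\eta=O(|t-s|/t)$, when that ratio is small.*

*Proof.* First replace $r_p$ by $\max\{r_p,\delta_p\}$. Then set $r'_p=(1-C\eta)r_p+C\eta\delta_p$. The floor vector uses at most half of each demand and capacity, so $r'\in K_t$ for a large enough constant $C$. ∎

To remove the delay from the charges, define the unreported charge $U_p=\int_0^tx_pg_p-C_p$ and the corrected credit $\hat W_p=W_p-\gamma_pU_p$.

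**Lemma A.3.** *If the charges are bounded and $M_p\lesssim\theta$, then $\hat W_p=W_p+O(\gamma M_p)$ and*

$$\frac{d\hat W_p}{dt}=\gamma_p\big[(2\theta_p-g_p-\kappa_p\log x_p)x_p-\hat W_p+O(\gamma M_p)\big]. \tag{A.3}$$

*Moreover, $\hat W_p\ge(2\theta_p-O(1))\delta_p\gtrsim1$.*

*Proof.* We have $|U_p|\lesssim M_p$ and $|\dot\gamma_p|\lesssim\gamma^2$, so (4) gives (A.3). The product $\theta_p\delta_p$ is constant, $x_p\ge\delta_p$, and $\gamma M_p\lesssim1/\theta$. Thus (A.2) applies to $u=2\theta_p\delta_p-\hat W_p$ with $k=a$. ∎

## Appendix B. Properties of the pooling strategy

This appendix assumes the hypotheses of Theorem 2.

**Lemma B.1.** *We have $|W_p|,\,M_p,\,w_e,\,\sigma_p\lesssim\theta$ and $|\dot W_p|\lesssim\gamma\theta$.*

*Proof.* Since $|\dot C_p|\lesssim z_p\lesssim1$, equation (4) reads $\dot W_p=\gamma_p(O(\theta)-W_p)$. This gives both bounds on $W_p$.

Fix $t$, choose $C$ with $W_p\le Ct^a$ on $[0,t]$, and let $\bar M=\max_{s\le t}|M(s)|$. On $[0,t]$ we have $w_e\le\bar M/\nu_e$. All traffic in the network therefore has age at most some $A\lesssim1+\bar M$.

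Whenever $M_p>Ct^a$, the pool is negative and $x_p=\delta_p$. Given $s\le t$, split the traffic outstanding at $s$ according to whether it left before or after the last time $M_p\le Ct^a$. This gives

$$M_p(s)\le Ct^a+\int_0^A\delta_p .$$

Hence $\bar M\lesssim\theta+(1+\bar M)^{1-a}$, and so $\bar M\lesssim\theta$. The bounds on $w_e$ and $\sigma_p$ follow, the latter by Lemma A.1. ∎

For a positive reference flow $r$, define

$$H(t;r)=\sum_e\sum_{p\ni e}\int_t^{\phi_e(t)}D(f^-_{p,e},r_p)+\sum_e(\nu_e-\lambda_e(r))w_e+\sum_p\Big[n_p\log\frac{x_p}{r_p}-\theta_p(x_p-r_p)\Big].$$

For $r\in K_t$, each of the three parts is nonnegative, the last by Lemma A.1. Set

$$H(t)=\min_{r\in K_t}H(t;r),\qquad \Gamma(t)=\sum_e\nu_eD(\dot\phi_e,1)+\sum_pD(z_p,x_p).$$

**Lemma B.2.** *For large $t$, the function $H$ is locally Lipschitz, $0\le H\lesssim\theta\log t$, and*

$$\dot H=-\Gamma+O(\gamma\theta\log t).$$

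*Proof.* Let $h(u)=u\log u-u$, and put

$$S=\sum_e\Big[\nu_ew_e+\sum_{p\ni e}\int_t^{\phi_e(t)}h(f^-_{p,e})\Big],\qquad G=\sum_p(n_p\log x_p-\theta_px_p).$$

By (2), $M_p=\sum_{e\in p}\int_t^{\phi_e(t)}f^-_{p,e}$. Expanding $D$ therefore gives

$$H(t;r)=S+G-\sum_p\big[W_p\log r_p-(\tau_p+\theta_p)r_p\big]. \tag{B.1}$$

The size bound follows from Lemma B.1. By Lemmas A.2 and B.1, the maximum over $K_t$ of the last sum is locally Lipschitz in $t$, with constant $O(\gamma\theta\log t)$. It remains to differentiate $S+G$.

Changing variables in (2) gives $f^+_{p,e}=(f^-_{p,e}\circ\phi_e)\,\dot\phi_e$. Hence

$$\frac d{dt}\int_t^{\phi_e(t)}h(f^-_{p,e})=h(f^+_{p,e})-h(f^-_{p,e})-f^+_{p,e}\log\dot\phi_e .$$

Here $0\log0=0$, and the inflow vanishes wherever $\dot\phi_e=0$.

On $\{w_e>0\}$ we have $f_e^+=\nu_e\dot\phi_e$. Almost everywhere on $\{w_e=0\}$ we have $\dot\phi_e=1$. In both cases, $f_e^+\log\dot\phi_e=\nu_e\dot\phi_e\log\dot\phi_e$. Telescoping along each route yields

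$$\dot S=\sum_p[h(x_p)-h(z_p)]-\sum_e\nu_eD(\dot\phi_e,1).$$

Next, $x$ is locally Lipschitz by Lemma A.1, and

$$\dot G=\sum_p(\dot n_p\log x_p-\dot\theta_px_p)+\sum_p\Big(\frac{n_p}{x_p}-\sigma_p\Big)\dot x_p+\sum_i(\sigma^i-\theta^i)\frac{d|x^i|}{dt}.$$

A term of the second sum is nonzero only on $\{x_p=\delta_p\}$, where $\dot x_p=\dot\delta_p$ almost everywhere. A term of the third sum is nonzero only on $\{|x^i|=\bar\rho^i\}$. Both sums are therefore $O(\theta/t)$.

Finally, $\dot n_p=\dot W_p+z_p-x_p$ and $h(x)-h(z)+(z-x)\log x=-D(z,x)$. Thus

$$\dot S+\dot G=-\Gamma+\sum_p\dot W_p\log x_p+O(\theta/t),$$

which proves the claim. ∎

The next lemma shows that $H$ can be large only if the network has recently dissipated entropy. Fix a large $T$, and put $\theta=T^a$ and $\gamma=T^{-c}$. Choose $R\asymp\theta$ with $w_e+\tau_e\le R$ on $[0,T]$, and let $L=(\#\mathcal E+1)R$.

**Lemma B.3.** *For $t\in[T/2,T]$,*

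$$H(t)^2\lesssim\Big(\theta\int_{t-L}^t\Gamma+\gamma^2\theta^4\Big)\log^2T .$$

*Proof.* Let $\bar x=x(t)$ and

$$\eta=\gamma\theta^2+\int_{t-L}^t\Big(\sum_p|z_p-x_p|+\sum_e|\dot w_e|\Big).$$

All rates are bounded, so (A.1) and Cauchy–Schwarz give $\eta^2\lesssim\theta\int_{t-L}^t\Gamma+\gamma^2\theta^4$. It suffices to prove that $H(t)\lesssim\eta\log T$.

*Departure rates are nearly constant.* On $[t-L,t]$, each of $n_p/\theta_p$, $\delta_p$ and $\bar\rho^i$ varies by $O(\eta/\theta)$. Lemma A.1 then gives $\int_{t-L}^t|x_p-\bar x_p|\lesssim\eta$.

*So are the rates on every edge.* For $s\in[t-L,t]$, a change of variables gives

$$\int_{\phi_e(s)}^{\phi_e(t)}|f^-_{p,e}-\bar x_p|=\int_s^t|f^+_{p,e}-\bar x_p\dot\phi_e|\le\int_s^t|f^+_{p,e}-\bar x_p|+O(\eta).$$

Also, $\phi_e(s)\le s+R$ and $\phi_e(t)\ge t$. Induction along each route, losing time $R$ per edge, gives

$$\int_{t-R}^t|f^+_{p,e}-\bar x_p|+\int_t^{\phi_e(t)}|f^-_{p,e}-\bar x_p|\lesssim\eta . \tag{B.2}$$

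For bounded $f\ge0$ and $\bar x_p\ge\delta_p$, we have $D(f,\bar x_p)\lesssim|f-\bar x_p|\log T$. The first part of $H(t;\bar x)$ is therefore $O(\eta\log T)$. Its third part is zero.

*Capacities and prices are nearly consistent.* By (1), $f_e^+\le\nu_e(1+\dot w_e)$, with equality where $w_e>0$. Integrating over $[t-R,t]$ and using (B.2) gives $\lambda_e(\bar x)\le\nu_e+O(\eta/\theta)$.

If $w_e>0$ throughout that interval, then also $\nu_e-\lambda_e(\bar x)\lesssim\eta/\theta$. Otherwise $w_e(t)\le\eta$. In both cases, $(\nu_e-\lambda_e(\bar x))w_e(t)\lesssim\eta$. Hence $H(t;\bar x)\lesssim\eta\log T$.

If $\eta/\theta$ is below a small constant, Lemma A.2 gives $r\in K_t$ with $r_p=\bar x_p(1+O(\eta/\theta))$. By (B.1), $H(t;r)=H(t;\bar x)+O(\eta)$. Otherwise, Lemma B.2 gives $H(t)\lesssim\theta\log T\lesssim\eta\log T$ directly. ∎

**Proof of Proposition 1.** Suppose that $H(t)\ge\theta^{-14}$ for some $t\in[T/2,T]$. Lemma B.3 gives $\int_{t-L}^t\Gamma\gtrsim\theta^{-29}/\log^2T$. Since $c>31a$, this dominates the error $O(\gamma\theta^2\log T)$ accumulated in Lemma B.2 over the same interval. Thus

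$$H(t-L)-H(t)\gtrsim\theta^{-29}/\log^2T .$$

If $H(T)\ge\theta^{-14}$, we can repeat this backward step $\asymp T/\theta$ times. We reach a value $H\gtrsim T\theta^{-30}/\log^2T$. As $31a<1$, this contradicts $H\lesssim\theta\log T$. Hence $H(t)\le t^{-14a}$ for all large $t$.

Let $r\in K_t$ attain $H(t)$. By Lemma A.1, $\theta_pD(x_p,r_p)\le H$. Since $x_p,r_p\gtrsim1/\theta$, inequality (A.1) gives $|\log(x_p/r_p)|\lesssim\theta^{-7}$. This proves the distance bound.

The second part of $H(t;r)$ lies in $[0,H]$. Replacing $r$ by $x$ changes it by $O(\theta^{-6})$, which proves the bound on $\sum_e(\nu_e-\lambda_e(x))w_e$.

Jensen's inequality, applied to the first part, gives $D(M_p,r_p\ell_p)\le H$. Therefore

$$\big(\sqrt{M_p/r_p}-\sqrt{\ell_p}\big)^2\lesssim\theta^{-13}.$$

Since $\ell_p\lesssim\theta$, both $M_p/r_p$ and $M_p/x_p$ equal $\ell_p+O(\theta^{-6})$.

Finally, Lemma B.2 gives $\int_t^{t+1}\Gamma\lesssim\theta^{-14}$. Cauchy–Schwarz then bounds $\int_t^{t+1}|\dot w_e|$. ∎

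## Appendix C. Regret analysis

**Proof of Theorem 1.** All parameters here are those of the focal player. Put $d=(1+t)^\alpha$. Traffic outstanding at time $t$ left during the last $O(d)$ time units. Hence $M_p\lesssim d=o(\theta)$, and Lemma A.3 applies.

That lemma and (3) give $x_p\lesssim\hat W_p/\theta$. By (A.3), $\log\hat W_p$ then has derivative $O(\gamma)$. Consequently,

$$M_p\lesssim d\,\hat W_p/\theta,\qquad n_p=\hat W_p(1+O(d/\theta)). \tag{C.1}$$

*Step 1: the backlog vanishes.* Rule (3) gives $|x|\ge\min\{\bar\rho,|n|/\theta\}$. For $Z=|\hat W|/\theta>0$, equations (A.3) and (C.1) imply, for large $t$,

$$\dot Z\ge\gamma\big[1.9\min\{\rho,0.9Z\}-1.1Z\big].$$

Since $\int\gamma=\infty$, eventually $Z\ge1.5\rho$, and so $|x|\ge\min\{\bar\rho,1.35\rho\}$. From then on $B$ is nonincreasing, so $\bar\rho\to\rho$. It follows that eventually $|x|=\bar\rho$ and $\dot B=-B/(1+t)$. Thus $B=O(1/t)$ and $|x|=\rho+O(t^{-2})$.

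*Step 2: flows are proportional to credits.* Sum (A.3) over routes and note that $\dot\theta\lesssim\gamma$. Applying (A.2) to $\pm(|\hat W|-2\theta\rho)$ gives $|\hat W|=2\theta\rho+O(1)$. Therefore

$$\sigma\ge|n|/|x|=2\theta+O(d).$$

Each ratio $n_p/x_p$ is at most $\sigma$, and equals $\sigma$ if $x_p>\delta$. If $x_p=\delta$, the ratio is at least $2\theta-O(d)$, by Lemma A.3 and (C.1). The $x$-weighted mean of the ratios is $2\theta+O(d)$, and the route with the largest flow has ratio $\sigma$. Hence $\sigma$ and all the ratios equal $2\theta+O(d)$.

It follows that $x_p=\hat W_p(1+O(d/\theta))/(2\theta)$. Over $O(d)$ time units, $x_p$ thus changes by a factor $1+O(d/\theta)$. Let $m_p(t)$ be the measure of $\{s\in[0,t]:s+d_p(s)>t\}$. Then

$$M_p=x_p\big(m_p+O(d^2/\theta)\big).$$

*Step 3: comparison with a fixed route.* Put $\mu=2\theta-\sigma=O(d)$ and $\varepsilon=d^2/\theta+\kappa\log t$. Let $\zeta_p=\sigma-n_p/x_p$. This number is nonnegative, is $O(d)$, and vanishes unless $x_p=\delta$. Equation (A.3) becomes

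$$\frac1\gamma\frac{d\hat W_p}{dt}=x_p\big[\mu+\zeta_p-g_p-m_p+O(\varepsilon)\big].$$

We sum this over $p$. Separately, for a fixed route $q$, we multiply it by $2\theta/\hat W_q$. The results are

$$\frac1\gamma\frac{d|\hat W|}{dt}=\rho\mu-\langle x,g\rangle-|M|+O(\varepsilon),\qquad \frac{2\theta}\gamma\frac{d\log\hat W_q}{dt}\ge\mu-g_q-m_q-O(\varepsilon).$$

Eliminate $\mu$ and integrate by parts. The weights $1/\gamma$ and $\theta/\gamma$ are increasing, and $1\lesssim\hat W_p\lesssim\theta$. We obtain

$$\int_0^T\big[\langle x,g\rangle+|M|-\rho(g_q+m_q)\big]\le\tilde O\big(T^{a+c}+T^{1-a+2\alpha}+T^{1-b}\big).$$

Fubini's theorem gives $\int_0^TM_p\ge\int_0^Tx_pd_p-O(T^{2\alpha})$ and $\int_0^Tm_q\le\int_0^Td_q$. Finally, $\int_0^TB=O(\log T)$. ∎

## Appendix D. Convergence to Wardrop equilibrium

Let $y_p=\hat W_p/x_p$. Lemmas A.3 and B.1 and Proposition 1 give

$$0<y_p=n_p/x_p+\ell_p(w)+O(\theta^{-6})\lesssim\theta. \tag{D.1}$$

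For $r\in K_t$, Proposition 1 also gives $\sum_ew_e(\lambda_e(r)-\lambda_e(x))\lesssim\theta^{-6}$. Together with the first inequality of Lemma A.1(3), this yields

$$\sum_p(y_p-\tau_p-\theta_p)(r_p-x_p)\lesssim\theta^{-6}\qquad\text{for all }r\in K_t. \tag{D.2}$$

**Proof of Proposition 2.** Fix a large $T$ and work on $I=[T-T^{2a+c},T]$. Freeze all parameters at their values at time $T$. By (5), their relative variation on $I$ is $O(\theta^{-8})$. Define

$$v_p(r)=2\theta_p-g_p(r)-\kappa_p\log r_p=2\theta_p+O(1).$$

Let $x^*\in K_T$ solve the variational inequality

$$\sum_p(\tau_p+\theta_p-v_p(x^*))(r_p-x_p^*)\ge0\qquad\text{for all }r\in K_T. \tag{D.3}$$

Write $v^*=v(x^*)$, $v=v(x(t))$ and $W^*_p=v_p^*x_p^*$.

*Step 1: the network responds monotonically.* Let $t\in I$. By Lemma A.2, $x^*$ is within $O(\theta^{-8})$ of $K_t$. By the same lemma and Proposition 1, $x(t)$ is within $O(\theta^{-7})$ of $K_T$. The coefficients in (D.2) and (D.3) are $O(\theta)$. Testing these inequalities at the nearby points and combining them gives

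$$\sum_p(y_p-v_p^*)(x_p-x_p^*)\ge-O(\theta^{-6}). \tag{D.4}$$

*Step 2: a Lyapunov function.* Define

$$V=\sum_p\frac{D(W_p^*,\hat W_p)}{\gamma_p},\qquad J_p=(x_p-x_p^*)\log\frac{x_p}{x_p^*},\qquad Y_p=\frac{x_p^*(y_p-v_p^*)^2}{y_p}.$$

With frozen parameters, (A.3) reads $d\hat W_p/dt=\gamma_p[(v_p-y_p)x_p+O(\theta^{-7})]$. Also, $W_p^*/\hat W_p\lesssim\theta$. Hence

$$\begin{aligned}\dot V&=\sum_p\Big(x_p-\frac{v_p^*x_p^*}{y_p}\Big)(v_p-y_p)+O(\theta^{-6})\\&=\langle x-x^*,v-v^*\rangle-\langle x-x^*,y-v^*\rangle+\sum_p\Big[\frac{x_p^*}{y_p}(y_p-v_p^*)(v_p-v_p^*)-Y_p\Big]+O(\theta^{-6}).\end{aligned}$$

By monotonicity of $g$, the first term is at most $-\sum_p\kappa_pJ_p$. By (D.4), the second is at most $O(\theta^{-6})$.

Each bracket is at most $-Y_p/2+x_p^*(v_p-v_p^*)^2/v_p^*$. If $y_p\ge v_p^*/2$, this is Young's inequality. Otherwise it holds because $|v_p-v_p^*|=O(1)\le|y_p-v_p^*|/2$.

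Next, $\|x-x^*\|^2\lesssim|J|$ and

$$x_p^*\log^2(x_p/x_p^*)\le\big(1+|\log(x_p/x_p^*)|\big)J_p .$$

Since $g$ is Lipschitz and $\kappa^2\log T\to0$, it follows that

$$\sum_px_p^*(v_p-v_p^*)^2/v_p^*\lesssim|J|/\theta=o(\kappa)\,|J|,$$

where we used $b<a$. Thus, for some $c_1>0$,

$$\dot V\le-c_1\big(\kappa|J|+|Y|\big)+O(\theta^{-6}). \tag{D.5}$$

*Step 3: contraction.* Direct expansion gives

$$D(W_p^*,\hat W_p)=x_p^*D(v_p^*,y_p)+v_p^*D(x_p^*,x_p)+(y_p-v_p^*)(x_p-x_p^*). \tag{D.6}$$

By (A.1), the first two terms are at most $Y_p$ and $v_p^*J_p$. If $x_p\le2x_p^*$, the last term is at most

$$Y_p+y_p(x_p-x_p^*)^2/x_p^*\le Y_p+2y_pJ_p .$$

If $x_p>2x_p^*$, it is $O(\theta J_p)$, because $y_p,v_p^*\lesssim\theta$. Hence $\gamma V\lesssim\theta|J|+|Y|$. For some $c_2>0$, inequality (D.5) now gives

$$\dot V\le-c_2(\kappa\gamma/\theta)V+O(\theta^{-6}).$$

The interval $I$ has length $\theta^2/\gamma$, and $\gamma V\lesssim\theta\log T$ at its start. Since $\kappa\theta=T^{a-b}$, Grönwall's inequality gives

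$$\gamma V(T)\lesssim e^{-c_2\kappa\theta}\,\theta\log T+\theta^{-5}/\kappa\lesssim\theta^{-4}.$$

*Step 4: pointwise bounds.* Sum (D.6) at time $T$ and use (D.4). This gives

$$\sum_p\big[x_p^*D(v_p^*,y_p)+v_p^*D(x_p^*,x_p)\big]\lesssim\theta^{-4}.$$

Since $x_p,x_p^*\gtrsim1/\theta$, inequality (A.1) gives $|y_p-v_p^*|\lesssim1/\theta$ and $|\log(x_p/x_p^*)|\lesssim\theta^{-2}$. Hence $y_p=v_p+O(1/\theta)$. Finally, $W_p/x_p=y_p+O(\gamma\theta^2)$. ∎

**Proof of Theorem 2.** Put

$$\pi_p=\ell_p(w)+g_p(x)+\kappa_p\log x_p,\qquad \mu^i=2\theta^i-\sigma^i\le\theta^i .$$

Proposition 2 and (D.1) give $\pi_p=2\theta_p-n_p/x_p+O(1/\theta)$. By Lemma A.1, for $p\in\mathcal P^i$,

$$\pi_p\ge\mu^i-O(1/\theta),\qquad\text{and}\qquad\pi_p=\mu^i+O(1/\theta)\ \text{ if }x_p>\delta_p. \tag{D.7}$$

Either $\mu^i=\theta^i$, or $|x^i|=\bar\rho^i$ and some route of player $i$ is above the floor. In both cases, $\mu^i\ge-O(1)$.

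Fix any $r\ge0$. Routes at the floor carry flow $O(1/\theta)$, so (D.7) gives

$$\langle\pi,x-r\rangle\le\sum_i\mu^i(|x^i|-|r^i|)+O\big((1+|w|)/\theta\big).$$

Proposition 1 lets us replace $\sum_e\lambda_e(x)w_e$ by $\sum_e\nu_ew_e$. We obtain

$$\sum_p(\tau_p+g_p(x)+\kappa_p\log x_p)(x_p-r_p)+\sum_e(\nu_e-\lambda_e(r))w_e+\sum_i\mu^i(|r^i|-|x^i|)\lesssim\frac{1+|w|}\theta. \tag{D.8}$$

*Bounded delays.* By Assumption 2, there is $s>0$ with the following property. For each $\epsilon\in\{0,s\}$, some $r\ge0$ has $|r^i|=\rho^i+\epsilon$ and $\lambda_e(r)\le\nu_e-s$. The first sum in (D.8) is bounded. Hence, for large $t$,

$$\tfrac s2|w|+\sum_i\mu^i(\rho^i+\epsilon-|x^i|)\le C. \tag{D.9}$$

Take $\epsilon=0$, and recall that $\dot B^i=\rho^i-|x^i|$. If $\mu^i<\theta^i$, then $|x^i|=\bar\rho^i$ and $\dot B^i\le0$. Thus $\theta^i\dot B^i\le\mu^i\dot B^i$ in all cases, and

$$\sum_i\theta_0^i\dot B^i\le C(1+t)^{-a}.$$

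It follows that $B^i=O(t^{1-a})$, so $\bar\rho^i\to\rho^i$.

Now take $\epsilon=s$. Eventually $\rho^i+s-|x^i|\ge s/2$ for all $i$. Since each $\mu^i$ is bounded below, (D.9) shows that $w$ and $\mu$ are bounded. The delays are therefore bounded.

Moreover, eventually $\sigma^i>\theta^i$, so $|x^i|=\bar\rho^i$ and $\dot B^i=-B^i/(1+t)$. This proves part 1, and gives $|x^i|=\rho^i+O(t^{-2})$.

*The gap.* Trips now have bounded duration. The bound on $\dot w$ in Proposition 1 therefore gives $d_p(t)=\ell_p(w(t))+O(\theta^{-7})$. Hence $d_p+g_p=\pi_p+O(\kappa\log t)$, and (D.7) proves part 3.

By (D.7) and Proposition 1, every limit point of the bounded trajectory $(x(t),w(t))$ is a Wardrop equilibrium.

*Selection.* Let $w^\star$ be equilibrium waiting times for $x^\star$. The flow $x(t)$ meets the demand and capacity constraints up to $O(1/\theta)$. Monotonicity and the equilibrium conditions for $(x^\star,w^\star)$ therefore give

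$$\langle\tau+g(x),x-x^\star\rangle\ge\langle\tau+g(x^\star),x-x^\star\rangle\ge\sum_ew_e^\star(\nu_e-\lambda_e(x))-O(1/\theta)\ge-O(1/\theta).$$

Taking $r=x^\star$ in (D.8) now yields $\sum_p\kappa_p(x_p-x_p^\star)\log x_p\lesssim1/\theta$. By convexity,

$$\Omega(x(t))-\Omega(x^\star)\lesssim t^{b-a}\to0 .$$

Every limit point of $x(t)$ is thus an equilibrium flow that minimizes $\Omega$, and so equals $x^\star$. This proves part 2. ∎

## References

- I. Bistritz, Z. Zhou, X. Chen, N. Bambos, J. Blanchet (2022). No weighted-regret learning in adversarial bandits with delays. *JMLR* 23.
- A. Blum, E. Even-Dar, K. Ligett (2010). Routing without regret. *Theory of Computing* 6.
- M. Bramson (1996). Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22.
- M. Bramson, B. D'Auria, N. Walton (2014). Proportional switching in FIFO networks. arXiv:1412.4390.
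- N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile, Y. Mansour (2022). Nonstochastic bandits with composite anonymous feedback. *JMLR* 23.
- R. Cominetti, J. Correa, O. Larré (2015). Dynamic equilibria in fluid queueing networks. *Operations Research* 63.
- R. Cominetti, J. Correa, N. Olver (2022). Long-term behavior of dynamic equilibria in fluid queuing networks. *Operations Research* 70.
- P. Coucheney, B. Gaujal, P. Mertikopoulos (2015). Penalty-regulated dynamics and robust learning procedures in games. *Mathematics of Operations Research* 40.
- I. Erev, A. Roth (1998). Predicting how people play games. *American Economic Review* 88.
- E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, M. Zhang (2026). Optimal learning in games with arbitrary delays. arXiv:2611.07773.
- F. Facchinei, J.-S. Pang (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.
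- S. Fischer, B. Vöcking (2009). Adaptive routing with stale information. *Theoretical Computer Science* 410.
- J. Gaitonde, É. Tardos (2023). The price of anarchy of strategic queuing systems. *Journal of the ACM* 70.
- L. Graf, T. Harks, L. Sering (2020). Dynamic flows with adaptive route choice. *Mathematical Programming* 183.
- A. Héliou, P. Mertikopoulos, Z. Zhou (2020). Gradient-free online learning in games with delayed rewards. arXiv:2006.10911.
- F. Kelly, A. Maulloo, D. Tan (1998). Rate control for communication networks. *Journal of the Operational Research Society* 49.
- L. Massoulié, J. Roberts (2002). Bandwidth sharing: objectives and algorithms. *IEEE/ACM Transactions on Networking* 10.
- J. Mo, J. Walrand (2000). Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking* 8.
- Y. Nesterov, A. de Palma (2003). Stationary dynamic solutions in congested transportation networks. *Networks and Spatial Economics* 3.
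- N. Olver, L. Sering, L. Vargas Koch (2021). Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877.
- J. B. Rosen (1965). Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* 33.
- O. Schlisselberg, I. Cohen, T. Lancewicki, Y. Mansour (2025). Delay as payoff in MAB. *AAAI*.
- S. Senge (2026). LAIF: Autoresearch for the rest of us, §10.42.1. arXiv:2612.01141.
- T. Tatarenko, M. Kamgarpour (2020). Bandit learning in convex non-strictly monotone games. arXiv:2009.04258.
- W. Vickrey (1969). Congestion theory and transport investment. *American Economic Review* 59.
- D. Wei, C. Jin, S. Low, S. Hegde (2006). FAST TCP: motivation, architecture, algorithms, performance. *IEEE/ACM Transactions on Networking* 14.
- L. Zhang (2011). Proportional response dynamics in the Fisher market. *Theoretical Computer Science* 412.
- Z. Zhou, P. Mertikopoulos, N. Bambos, P. Glynn, C. Tomlin (2017). Countering feedback delays in multi-agent learning. *NeurIPS*.
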